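# Partial-Adaptive Non-Monotone Submodular Maximization with an Optimal Number of Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial-adaptive policy selects items in batches and sees their states only when a batch ends. Tang and Yuan (2021) gave such a policy with ratio $\alpha/\mathrm e$ for selecting at most $k$ of $n$ items under a non-monotone adaptive submodular utility, but no bound on its number of batches. We show that, for every $\alpha\in(0,1]$, the ratio $\alpha/\mathrm e$ is attainable with
$$O\Big(\min\{(1-\alpha)^{-1/2},\sqrt k\}\cdot\ln(\mathrm en/k)\Big)$$
batches on every run. We assume only nonnegativity and adaptive submodularity. We also prove a matching lower bound when $1-\alpha$ is below an absolute constant and $k$ and $n/k$ are large enough. The lower bound holds even for policies with unlimited computation.

## 1. Introduction

In active learning, experimental design and viral marketing, each selected item produces an observation that can guide later selections. Observations are often slow to arrive, so the duration of the process is governed by the number of times a policy stops to wait. This number is its *batch query complexity*.

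For a non-monotone adaptive submodular utility and a cardinality constraint $k$, a policy that waits after every selection achieves the ratio $1/\mathrm e$ (Tang 2021). The main theorem of Tang and Yuan (2021) gives the ratio $\alpha/\mathrm e$ for a policy that waits only when its expected gain has fallen by the factor $\alpha$. It does not say how often this happens. We determine how much waiting the ratio $\alpha/\mathrm e$ requires. Our contributions are as follows.

- We give a policy with ratio $(1-\varepsilon)/\mathrm e$ that uses $O(\varepsilon^{-1/2}\ln(\mathrm en/k))$ batches (Theorem 1). Its schedule is fixed in advance, and it evaluates $n$ marginal utilities per batch. To our knowledge, earlier batch bounds for general adaptive submodular functions all require monotonicity.
- The same policy attains the full ratio $1/\mathrm e$ with $O(\sqrt k\ln(\mathrm en/k))$ batches instead of $k$.
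- We prove that $\Omega(\varepsilon^{-1/2}\ln(n/k))$ batches are necessary for the ratio $(1-\varepsilon)/\mathrm e$ (Theorem 2). In the range of that theorem, our bound is therefore optimal jointly in $\varepsilon$ and $n/k$.

## 2. Related Work

Golovin and Krause (2011) introduced adaptive submodularity and proved the ratio $1-1/\mathrm e$ for monotone utilities. The random greedy algorithm of Buchbinder et al. (2014) was carried over to non-monotone adaptive utilities by Gotovos et al. (2015), under an additional pointwise assumption that Tang (2021) removed.

Chen and Krause (2013) compare batch policies with an optimum that is itself restricted to batches. Yuan and Tang (2017) study partial feedback in influence maximization. For monotone utilities, Esfandiari et al. (2021) state the ratio $1-1/\mathrm e-\varepsilon$ with $O(\log n\log k)$ batches for fixed $\varepsilon$. They also show that a constant ratio can require $\Omega(\log n)$ batches. Tang and Yuan (2021) argue that this upper bound needs an extra assumption, weak policywise submodularity. Their own batch bound uses both that assumption and monotonicity.

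Rounds of feedback have also been studied for stochastic covering (Agarwal et al. 2019, Ghuge et al. 2021). Parallel submodular maximization (Balkanski and Singer 2018, Chen et al. 2025) counts a different resource, namely rounds of value queries. There an algorithm may evaluate a set and then discard it, whereas our selections are irrevocable.

Several of our ingredients come from earlier work. Sampling from more than $k$ candidates appears in the wide random greedy algorithm of Buchbinder et al. (2014). Our warm-up rule is a capped form of the wealth update used in portfolio selection (Cover 1991). Our capacity rule follows optimistic online learning (Rakhlin and Sridharan 2013), with a correction for prediction errors in the manner of Steinhardt and Liang (2014). Our lower bound uses geometrically shrinking groups of redundant items, as do Esfandiari et al. (2021), along with the standard devices of pointer chasing and one-time pads.

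## 3. Preliminaries and Problem Formulation

### 3.1. Items and States

Let $E$ be a set of $n$ items. A random realization $\Phi$, drawn from a known prior, assigns each item a state from a finite set. The states may be correlated. A partial realization $\psi$ gives the states of a subset $\mathrm{dom}(\psi)$, and $\Phi\sim\psi$ means that $\Phi$ agrees with it. We consider only partial realizations of positive probability.

We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$, and $\mathbf 1_S$ for the indicator vector of $S$.

### 3.2. Policies and Problem Formulation

Selecting $S$ under $\phi$ yields utility $f(S,\phi)\ge0$. The expected utility of a policy $\pi$ is $f_{avg}(\pi)$. A policy is feasible if it always selects at most $k$ items, where $1\le k\le n$. An *$r$-batch policy* selects at most $r$ sets in succession and observes the states of each set only after committing to it.

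Let $\pi^*$ be an optimal fully adaptive policy. We may take it to be deterministic and never to repeat an item. Let $S^*$ be the random set it selects and $\Psi^*$ the partial realization it observes. Put
$$\mathrm{OPT}=f_{avg}(\pi^*),\qquad L=\ln(\mathrm en/k).$$

### 3.3. Adaptive Submodularity

Let $f(\psi)=\mathbb E[f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi]$ and
$$\Delta(e\mid\psi)=\mathbb E[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)\mid\Phi\sim\psi]-f(\psi).$$
Thus $\Delta(e\mid\psi)=0$ for $e\in\mathrm{dom}(\psi)$. Policies have oracle access to $\Delta$.

**Definition 1 (Adaptive Submodularity).** The function $f$ is adaptive submodular if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$.

We call $\Delta(e\mid\psi)^+$ the *weight* of $e$. Under adaptive submodularity, weights never increase along a run.

Given the coins of a policy and the partial realization $\psi$ of its selected items, $\Phi$ has the prior law conditioned on $\Phi\sim\psi$. Selecting $e$ next therefore adds $\Delta(e\mid\psi)$ in expectation. The same holds for the combined selections of two policies run on one realization.

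The following facts are standard in the analysis of adaptive random greedy (Gotovos et al. 2015, Tang 2021).

**Lemma 1.** *Let $f$ be nonnegative and adaptive submodular.*

*(a) Every $\psi$ satisfies $\sum_{e\in E}\Delta(e\mid\psi)^-\le f(\psi)$.*

*(b) If a policy selects $S$, with partial realization $\Psi$, then*
$$\mathbb E[f(S\cup S^*,\Phi)-f(S,\Phi)]\le\mathbb E\sum_{e\in S^*}\Delta(e\mid\Psi).$$

*Proof:* For (a), start from $\psi$ and add all items with $\Delta(e\mid\psi)<0$, one at a time. Each adds at most $\Delta(e\mid\psi)$ in expectation, and the final utility is nonnegative.

For (b), run $\pi^*$ from scratch after the given policy. When it selects $e\notin S$, the conditional expected gain is at most $\Delta(e\mid\Psi)$. When $e\in S$, both quantities are zero. $\Box$

## 4. Cardinality Constraint

Random greedy earns about $T\mathrm e^{-T}\mathrm{OPT}$ after $Tk$ steps. This function is flat at $T=1$, so slowing the process by a fraction $\sqrt\varepsilon$ costs only $O(\varepsilon)\,\mathrm{OPT}$. We slow it by sampling from slightly more than $k$ candidates. The gain from the extra candidates pays for the errors caused by stale observations.

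A second difficulty is that a marginal utility may turn negative in the middle of a batch. We show that each such event also strengthens the guarantee for later steps. If batches shrink suitably near the end, this repays almost all of the loss.

### 4.1. Algorithm Design

If $k<200$, we use the adaptive random greedy policy of Tang (2021), which earns at least $\mathrm{OPT}/\mathrm e$ in $k$ batches. Assume from now on that $k\ge200$, and set
$$m=1+\lfloor(1-\alpha)k/200\rfloor,\qquad D=\lceil16000L\rceil .$$
Then $m\le k/100$. We have not optimized the constants.

**Slots and epochs.** Our policy $\pi^b$ has $k$ slots, divided into consecutive epochs $j=0,\dots,J$. Epoch $j$ has $4^jm$ slots, except that the last epoch may be shorter. Its parameters are
$$K_j=\Big(1+\frac{2^{-j}}{20}\Big)k,\qquad b_j=\Big\lceil\frac{2^jm}{D}\Big\rceil .$$
For a slot $i$ of epoch $j$, write $K(i)=K_j$. Define $\gamma_0=1$ and
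$$\gamma_i=\frac{K(i)}{K(i)-1}\,\gamma_{i-1},\qquad a_i=\gamma_i-\gamma_{i-1}=\frac{\gamma_i}{K(i)}=\frac{\gamma_{i-1}}{K(i)-1}.$$
Since $k\le K(i)\le2k$ and $1\le\gamma_i\le(1-1/k)^{-k}\le3$, we have
$$\frac1{2k}\le a_i\le\frac3k. \tag{1}$$

**Batches.** Cut epoch $j$ into batches of $b_j$ slots, with a possibly shorter last batch. Next, let $z_0=0$ and
$$z_{l+1}=z_l+\max\{m,\lfloor z_l^2/(100k)\rfloor\}.$$
Make a further cut after slot $k-z_l$ whenever $k-z_l>m$. A batch that has $b$ slots and is followed by $z$ slots then satisfies
$$b\le\max\{m,\ z^2/(100k)\}\le k/100. \tag{2}$$

**Sampling.** Let $P(K)=\{x\in[0,1]^E:\sum_ex_e\le K\}$. Before each batch of epoch $j$, the policy chooses a vector $x\in P(K_j)$ supported on the items of positive weight. Each slot of the batch independently draws item $e$ with probability $x_e/K_j$, and draws nothing with the remaining probability. Repeated draws have no effect. Hence $\pi^b$ is feasible.

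**Choosing $x$.** Given capacities $u\in(0,1]^E$ and weights $v$, the operation $\mathrm{Fill}(u,v,K)$ finds the least *price* $p\ge0$ such that $\sum_{e:v_e>p}u_e\le K$. It sets $x_e=u_e$ if $v_e>p$, and $x_e=0$ if $v_e<p$ or $v_e=0$. If $p>0$, it gives the items with $v_e=p$ amounts in $[0,u_e]$ that bring the total to exactly $K$. This is possible by the minimality of $p$.

Let $\theta_j$ be the $\lceil K_j\rceil$-th largest weight at the start of epoch $j$, or zero if $n<\lceil K_j\rceil$. Below, $v$ and $v'$ are the weight vectors at the start and at the end of a batch. Each epoch uses one of three rules.

- **Greedy rule** (if $b_j=1$). Use $x=\mathrm{Fill}(\mathbf 1_E,v,K_j)$, which maximizes $\langle x,v\rangle$ over $P(K_j)$.

- **Warm-up rule** (if $j=0$ and $b_0\ge2$). Start with $x_e=k/n$ on the items of positive weight. After a batch, let $g=\langle x,v'\rangle/k$ and replace $x_e$ by $\min\{1,x_ev'_e/g\}$, or by zero if $g=0$. The new vector lies in $P(k)$.

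- **Capacity rule** (if $j\ge1$ and $b_j\ge2$). Call $e$ *heavy* in a batch if $v_e>\theta_j$, and *light* otherwise. At the start of the epoch, set $u_e=1$ for heavy items and $u_e=k/n$ for light items. In each batch use $x=\mathrm{Fill}(u,v,K_j)$, with price $p$. Afterwards, if $\theta_j>0$, update each item that was light in the batch by
$$u_e\leftarrow\min\Big\{1,\ u_e\Big(1+\frac{\lambda(v_e-p)^+}{2\theta_j}\Big)\Big\}\exp\Big(-\frac{v_e-v'_e}{\theta_j}\Big). \tag{3}$$
Here $\lambda=\frac{k}{3b_j}\sum_{i\in\text{batch}}a_i$, which is at most $1$ by (1).

### 4.2. Performance Analysis

**Theorem 1.** *Let $f$ be nonnegative and adaptive submodular, and let $\alpha\in(0,1]$. Then $f_{avg}(\pi^b)\ge(\alpha/\mathrm e)\,\mathrm{OPT}$. On every run, $\pi^b$ uses*
$$O\big(L\min\{(1-\alpha)^{-1/2},\sqrt k\}\big)$$
*batches, where the minimum equals $\sqrt k$ for $\alpha=1$.*

We prove four lemmas first. Let $S_i$ be the set drawn in the first $i$ slots, and let $\Psi_i$ be its partial realization, whether or not the policy has seen it yet. Let $w_i$ be the weight vector at $\Psi_i$, and let $x_i$ be the vector used in slot $i$. Lemmas 2–4 hold on every run, and use only the fact that weights do not increase.

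**Lemma 2.** *If epoch $0$ uses the warm-up rule, then $\sum_{i=1}^m a_i\langle x_i,w_{i-1}\rangle\ge m\theta_1/(8\mathrm e)$.*

*Proof:* Assume $\theta=\theta_1>0$. The epoch has $N=\lfloor m/b_0\rfloor$ full batches. Since $2\le b_0\le2m/D$, we have $N\ge L$ and $Nb_0\ge m/2$. Let $x^t$ be the vector used in batch $t$, let $v^t$ be the weights at its end, and let $g_t=\langle x^t,v^t\rangle/k$.

There are $k$ items whose weights are at least $\theta$ throughout the epoch. For each such item $e$, induction gives $x_e^t>0$ and $g_t>0$. Moreover,
$$x_e^{t+1}\ge\min\Big\{1,\frac{x_e^t\theta}{g_t}\Big\}\ge x_e^t\,\frac{\theta}{x_e^t\theta+g_t}.$$
As $x_e^1=k/n$ and $x_e^{N+1}\le1$, it follows that $\prod_{t\le N}(x_e^t\theta+g_t)\ge\theta^Nk/n$. By the AM–GM inequality,
$$\sum_{t\le N}(x_e^t\theta+g_t)\ge N\theta(k/n)^{1/N}\ge N\theta/\mathrm e.$$
Summing over the $k$ items gives $2\sum_{t\le N}\langle x^t,v^t\rangle\ge Nk\theta/\mathrm e$. Each slot $i$ of batch $t$ has $w_{i-1}\ge v^t$ and $a_i\ge1/(2k)$. The sum in the lemma is thus at least $Nb_0\theta/(4\mathrm e)\ge m\theta/(8\mathrm e)$. $\Box$

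The error in the next lemma depends on $\theta_j$, and not on the largest weight.

**Lemma 3.** *If epoch $j$ uses the capacity rule, then every $y\in P(K_j)$ satisfies*
$$\sum_{i\in\text{epoch }j}a_i\langle y-x_i,w_{i-1}\rangle\le48\,b_jL\theta_j .$$

*Proof:* Write $K=K_j$, $\theta=\theta_j$ and $A=3b_j/k$. Fewer than $K$ items are ever heavy in the epoch. Hence every price is at most $\theta$, and heavy items have $x_e=u_e=1$. If $\theta=0$, every item of positive weight has $x_e=1$, and the claim follows. Assume $\theta>0$.

Fix a batch and a slot $i$ in it. Put $w=w_{i-1}$, so that $v'\le w\le v$. Either $p=0$ or $\sum_ex_e=K$, and therefore
$$\langle y-x,w\rangle\le\sum_e(y_e-x_e)(w_e-p).$$
We multiply by $a_i/A$, sum over slots, and bound the contribution of each item. The multipliers in one batch sum to $\lambda\le1$.

*Heavy items.* The term of a heavy item is at most $\theta$. It is positive only if $w_e<p\le\theta$, in which case the item is light in all later batches of the epoch. Heavy items thus contribute at most $K\theta$ over the epoch.

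*Light items.* Drop the subscript $e$ and put $d=v-v'$. The definition of Fill gives
$$(y-x)(w-p)=(y-x)(v-p)+(x-y)(v-w)\le(y-u)(v-p)^++ud.$$
Let $s=\lambda(v-p)^+/(2\theta)\le1/2$. The item contributes at most $2\theta(y-u)s+ud$ in this batch.

Put $\tilde u=\min\{1,(1+s)u\}$. We claim that
$$(y-u)s\le2y\ln(\tilde u/u)-(\tilde u-u). \tag{4}$$
Both sides are affine in $y$, so it suffices to check the endpoints.

- For $y=0$, the claim is $\tilde u-u\le us$.
- For $y=1$ and $\tilde u=(1+s)u$, it is $s\le2\ln(1+s)$.
- For $y=1$ and $\tilde u=1$, it follows from $(1-u)(1+s)\le2(1-u)\le2\ln(1/u)$.

Define $\Xi(u)=2\theta(u-2y\ln u)$, which is nonnegative on $(0,1]$. By (4), $2\theta(y-u)s\le\Xi(u)-\Xi(\tilde u)$. The new capacity in (3) is $u'=\tilde u\,\mathrm e^{-d/\theta}$. Since $d\le\theta$ and $1-\mathrm e^{-z}\ge z/2$ on $[0,1]$,
$$\Xi(\tilde u)-\Xi(u')=2\theta\tilde u(1-\mathrm e^{-d/\theta})-4yd\ge ud-4yd.$$
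The contribution is therefore at most $\Xi(u)-\Xi(u')+4yd$.

Once an item is light it stays light, and its later drops $d$ sum to at most $\theta$. The initial potentials of all items sum to at most $2\theta(K+k+2K\ln(n/k))$. Including the heavy items, the total is at most
$$2\theta\big(K+k+2K\ln(n/k)\big)+4K\theta+K\theta\le16kL\theta.$$
Multiplying by $A$ proves the lemma. $\Box$

The extra candidates of each epoch pay for the error of the next one. Let $m_0=m$ if the warm-up rule is used, and $m_0=0$ otherwise. That rule requires $m\ge2$, so $m_0\le2(m-1)$.

**Lemma 4.** *Every set $Y$ of at most $k$ items satisfies*
$$\sum_{i=1}^ka_i\langle x_i,w_{i-1}\rangle\ge\sum_{i>m_0}a_i\langle\mathbf 1_Y,w_{i-1}\rangle.$$

*Proof:* Put $R_j=2^jm\theta_j/160$ for $1\le j\le J$, and $R_0=R_{J+1}=0$. Suppose that epoch $j$ does not use the warm-up rule. Then every $y\in P(K_j)$ satisfies
$$\sum_{i\in\text{epoch }j}a_i\langle y-x_i,w_{i-1}\rangle\le R_j.$$
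Under the greedy rule, the left side is nonpositive. Under the capacity rule, this follows from Lemma 3 and $b_j\le2^{j+1}m/D$.

If $R_{j+1}=0$, choose $y=\mathbf 1_Y$. Otherwise, epoch $j$ has its full length, and at least $\lceil K_{j+1}\rceil-k$ items outside $Y$ have weight at least $\theta_{j+1}$ throughout it. Form $y\in P(K_j)$ by adding to $\mathbf 1_Y$ a total mass of $K_{j+1}-k$ on these items. By (1), the added mass contributes at least
$$4^jm\cdot\frac1{2k}\cdot\frac{2^{-j-1}k}{20}\cdot\theta_{j+1}=R_{j+1}.$$
In both cases,
$$\sum_{i\in\text{epoch }j}a_i\langle x_i-\mathbf 1_Y,w_{i-1}\rangle\ge R_{j+1}-R_j.$$
These bounds telescope. If epoch $0$ uses the warm-up rule, the remaining deficit $R_1=m\theta_1/80$ is covered by Lemma 2. $\Box$

We now account for negative marginal utilities. Number all batches consecutively, and let $s_t$ be the last slot of batch $t$. An item *retires* in batch $t$ if its weight is positive at the start of the batch and $\Delta(e\mid\Psi_{s_t})<0$. A retired item has not been selected and is never drawn later. Each item retires at most once. Define
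$$\eta_t=\mathbb E\sum_{e\text{ retires in batch }t}\Delta(e\mid\Psi_{s_t})^-.$$
Split this as $\eta_t=\eta_t^{\rm in}+\eta_t^{\rm out}$, according to whether $e\in S^*$ or $e\notin S^*$. Finally, let
$$F_i=\mathbb E f(S_i,\Phi),\qquad H_i=\mathbb E f(S_i\cup S^*,\Phi).$$

**Lemma 5.** *The following statements hold.*

*(a) $\sum_t\eta_t\le F_k$.*

*(b) For a slot $i$ of batch $t$, $\mathbb E\sum_ex_{i,e}\Delta(e\mid\Psi_{i-1})^-\le2\eta_t$. The left side is zero for the first slot of the batch.*

*(c) $\mathbb E\langle\mathbf 1_{S^*},w_i\rangle+F_i\ge H_i+\sum_{t:s_t\le i}\eta_t^{\rm in}$.*

*(d) $\gamma_iH_i\ge\mathrm{OPT}+\sum_{t:s_t\le i}(\gamma_i-\gamma_{s_t})\,\eta_t^{\rm out}$.*

*Proof:* A retired item stays unselected, so the negative part of its marginal utility can only grow. Part (a) follows by applying Lemma 1(a) to $\Psi_k$. Part (c) follows by applying Lemma 1(b) to $S_i$ and writing $\Delta=\Delta^+-\Delta^-$.

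For (b), condition on the history before slot $i$. Consider an item with $x_{i,e}>0$ and $\Delta(e\mid\Psi_{i-1})<0$. There is no such item in the first slot of a batch. By (2), with probability at least $1/2$ the item is not drawn in slots $i,\dots,s_t$. In that case it retires in batch $t$, with a negative part at least $\Delta(e\mid\Psi_{i-1})^-$. Summing over items proves (b).

For (d), condition on $\Psi^*$ and the history before slot $i$, and let $\chi=\Psi^*\cup\Psi_{i-1}$. Slot $i$ draws each item with probability at most $1/K(i)$, and never draws a retired item. By Lemma 1(a), the negative parts of all marginal utilities at $\chi$ sum to at most $f(\chi)$. A retired item outside $S^*$ is outside $\mathrm{dom}(\chi)$, so its share of this sum is at least its negative part at retirement. Taking expectations gives
$$H_i\ge H_{i-1}-\frac1{K(i)}\Big(H_{i-1}-\sum_{t:s_t<i}\eta_t^{\rm out}\Big).$$
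Multiplying by $\gamma_i$, we obtain $\gamma_iH_i\ge\gamma_{i-1}H_{i-1}+a_i\sum_{t:s_t<i}\eta_t^{\rm out}$. Summation from $H_0=\mathrm{OPT}$ proves (d). $\Box$

*Proof of the ratio in Theorem 1:* The sampling rule gives
$$\gamma_iF_i-\gamma_{i-1}F_{i-1}=a_i\Big(\mathbb E\sum_ex_{i,e}\Delta(e\mid\Psi_{i-1})+F_{i-1}\Big).$$
Let $n_t$ be the number of slots in batch $t$. Sum over $i$ and use $F_i\ge0$. Bound the negative parts by Lemma 5(b) and (1). Since Lemma 4 holds on every run for every $Y$, we may apply it with $Y=S^*$. This yields
$$\gamma_kF_k\ge\sum_{i>m_0}a_i\big(\mathbb E\langle\mathbf 1_{S^*},w_{i-1}\rangle+F_{i-1}\big)-\sum_t\frac{6(n_t-1)}k\,\eta_t. \tag{5}$$

Substitute Lemma 5(c) and then Lemma 5(d) into the first sum, using $a_i=\gamma_{i-1}/(K(i)-1)$. Consider a batch with $n_t>m$, and put $z=k-s_t$. This batch lies after epoch $0$, so all later slots occur in the sum. The coefficients gained by $\eta_t^{\rm in}$ and $\eta_t^{\rm out}$ are, respectively,
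$$\sum_{i>s_t}a_i\ge\frac z{2k}\qquad\text{and}\qquad\sum_{i>s_t}\frac{\gamma_{i-1}-\gamma_{s_t}}{K(i)-1}\ge\frac{z(z-1)}{8k^2}.$$
By (2), $n_t\le z^2/(100k)$, and in particular $z\ge10$. Both coefficients thus exceed $6n_t/k$, so the loss of this batch in (5) is repaid in full. By Lemma 5(a), the other batches lose at most $6(m-1)F_k/k$ in total. Since $\gamma_k\ge1$, we conclude that
$$\Big(1+\frac{6(m-1)}k\Big)F_k\ge\frac{\mathrm{OPT}}{\gamma_k}\sum_{i>m_0}\frac1{K(i)-1}. \tag{6}$$

Let $T=\ln\gamma_k=\sum_i\ln\frac{K(i)}{K(i)-1}$. Epoch $J-1$ has its full length, so $2^J\le2\sqrt{k/m}$. Hence
$$1+\frac1{k-1}\ge T\ge\sum_i\frac1{K(i)}\ge1-\sum_{j=0}^J\frac{2^jm}{20k}\ge1-\frac15\sqrt{\frac mk}.$$
As $k\ge200$, this gives $|T-1|\le\frac15\sqrt{m/k}\le1/50$. It follows that
$$T\mathrm e^{1-T}\ge T(2-T)\ge1-\frac m{25k}.$$
Expanding in powers of $1/K$ shows that $\frac1{K-1}\ge\ln\frac K{K-1}+\frac1{2K^2}$. Therefore
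$$\frac{\mathrm e}{\gamma_k}\sum_{i>m_0}\frac1{K(i)-1}\ge\mathrm e^{1-T}\Big(T+\frac1{8k}-\frac{m_0}{k-1}\Big)\ge1-\frac m{25k}+\frac1{16k}-\frac{3(m-1)}k\ge1-\frac{4(m-1)}k.$$
Together with (6), this proves
$$F_k\ge\Big(1-\frac{10(m-1)}k\Big)\frac{\mathrm{OPT}}{\mathrm e}\ge\frac\alpha{\mathrm e}\,\mathrm{OPT}.\qquad\Box$$

### 4.3. Bounding the Batch Query Complexity

Before the further cuts, epoch $j$ has at most $2^jD$ batches. Their total is at most $4D\sqrt{k/m}$.

It remains to count the indices $l$ with $z_l<k$. Each increment of $z_l$ is at least $m$, so at most $10\sqrt{k/m}+1$ indices have $z_l<10\sqrt{mk}$. For the other indices, the increment lies between $z_l^2/(200k)$ and $z_l$. Hence
$$\frac1{z_l}-\frac1{z_{l+1}}\ge\frac1{400k},$$
and there are at most $40\sqrt{k/m}+1$ such indices.

The policy thus uses $O(L\sqrt{k/m})$ batches. Since $m\ge\max\{1,(1-\alpha)k/200\}$, this completes the proof of Theorem 1. $\Box$

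## 5. A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\Lambda=\ln(n/k)$, and suppose that $n/k\ge\varepsilon^{-3}$ and $k\ge(\Lambda/\varepsilon)^{10}$. Put*
$$r=\Big\lfloor\frac{\Lambda}{10^4\sqrt\varepsilon}\Big\rfloor .$$
*There is a nonnegative adaptive submodular instance with $n$ items and cardinality constraint $k$ on which every $r$-batch policy $\pi$ has $f_{avg}(\pi)<(1-\varepsilon)\mathrm{OPT}/\mathrm e$.*

The instance has two parts. From the first, a fully adaptive policy earns about $1$, while an $r$-batch policy can only turn a starting value $c\in[0,1]$ into about $\mathrm e^{c-1}$.

The second part supplies the starting value. An $r$-batch policy wastes a fraction $\omega\approx\Lambda/r$ of its selections there and obtains about $\rho(1-\omega)$ at most. A fully adaptive policy obtains the expected value $\rho$ as a rare jackpot, and turns to the first part when the jackpot does not occur. The resulting ratio is about
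$$\frac{\mathrm e^{\rho(1-\omega)-1}}{1+\rho},$$
which equals $1/\mathrm e-\Omega(\omega^2)$ for $\rho=\omega/2$.

### 5.1. Instance Design

Set
$$h=\lceil k^{1/4}\rceil,\qquad\omega=5\sqrt\varepsilon,\qquad\rho=\omega/2.$$
For small $\varepsilon_0$, the hypotheses give $\Lambda\le r\le k/2$ and $r/h\le\varepsilon^2$. Split $E$ into sets $A$ and $B$ with $|A|=h^2$. The states in $A$ are independent of those in $B$. Both parts use the following device.

**Lemma 6 (Sealed Chain).** *Let $v_1,\dots,v_M$ be a random sequence of distinct items, with $v_1$ fixed. Let $\mu_1,\dots,\mu_M$ be random messages from a finite set, where $\mu_i$ names $v_{i+1}$ or declares that $i=M$. The states can be enlarged so that the following holds for every set $S$. If $v_1,\dots,v_i$ is the longest prefix contained in $S$, then the states of $S$ reveal their original values and $\mu_1,\dots,\mu_i$, and nothing else about the original random variables.*

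*Proof:* Identify the messages with elements of a finite abelian group. Append independent uniform group elements $\zeta_{e,1},\dots,\zeta_{e,n}$, called pads, to the state of each item $e$ of the part concerned. To the state of $v_1$, also append
$$c_l=\mu_l+\sum_{j\le l}\zeta_{v_j,l}\qquad(l\le M),$$
together with fresh uniform elements $c_l$ for $M<l\le n$.

If $i=0$, the only visible additions are independent pads. Otherwise $\mu_1,\dots,\mu_i$ can be decoded in turn, and $c_1,\dots,c_i$ are functions of these messages and the visible pads. Each $c_l$ with $i<l\le M$ contains its own unseen pad $\zeta_{v_{i+1},l}$. Given all the original variables, the visible pads and the $c_l$ with $l>i$ are therefore independent and uniform. $\Box$

We say that the messages $\mu_1,\dots,\mu_i$ are *open*.

**Part $A$.** Fix an item $v_1\in A$. Choose $h$ of the other items uniformly at random as *clock items*. The original state of an item says only whether it is a clock item. Define
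$$\tau_h=0,\qquad\tau_{d-1}=\tau_d+\frac{\max\{1,\tau_d\}}d\quad(1\le d\le h),\qquad q=\frac1{1+\tau_0}.$$

Place the remaining items of $A$ after $v_1$ in a uniformly random order, and *mark* each of them independently with probability $q$. The unmarked items of this order, starting with $v_1$, form a sealed chain. Each message names the next unmarked item, if there is one, and lists the marked items up to that item or to the end of the order.

The unselected items of $A$ are of three kinds.

- An item is *flagged* if an open message lists it as marked.
- The *frontier* is the first unselected item of the chain, if there is one.
- All other unselected items form the *pool*.

Let $G$ be the number of flagged items, let $U$ be the number of other unselected items of $A$, and let $d$ be the number of unselected clock items.

**Part $B$.** Let $W=\lceil4k/\Lambda\rceil\le5k/\Lambda$ and $\ell=2k+W$. Each item of $B$ has an independent *level* in $\{0,\dots,\ell\}$, with
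$$\Pr[\text{level}\ge j]=\mathrm e^{-j/W}\qquad(0\le j\le\ell).$$

Items of level $\ell$ are *prizes*, and the others are *decoys*. The state of a decoy gives its level and lists all items of that level. The state of a prize gives its level and an independent *ticket*, which equals $k^2$ with probability $k^{-2}$ and zero otherwise.

Independently of the levels and tickets, choose a sequence of $h^2$ distinct items of $B$, with a fixed first item and the rest uniformly random. Make it a sealed chain. Its last message lists all prizes, and its other messages only name the next item.

Let $y$ be the number of distinct levels among the selected decoys, and let $\xi$ be the sum of the selected tickets.

**The utility.** Define
$$f(S,\phi)=\frac{\tau_0G+\tau_dU}{h^2}+\frac{|A\setminus S|}{h^2}\cdot\frac{\rho(y+\xi)}k. \tag{7}$$
This function is nonnegative and depends only on the states of the selected items.

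### 5.2. Performance Analysis

**Lemma 7.** *The function (7) is adaptive submodular.*

*Proof:* Consider the second term of (7). The marginal utility of an unselected item of $A$ is $-\rho(y+\xi)/(kh^2)$, which does not increase.

An unselected item of $B$ has marginal utility zero if a selected decoy lists it. Otherwise it is either a decoy of a new level or a prize whose ticket has conditional mean one. Its marginal utility is then $\rho|A\setminus S|/(kh^2)$, which is nonnegative and does not increase. So the second term is adaptive submodular.

It remains to treat $\tau_0G+\tau_dU$, on which the items of $B$ have no effect. Let $N$ be the size of the pool. By Lemma 6, the $d$ unselected clock items form a uniformly random subset of the pool. The non-clock items that have not yet been named are in uniformly random order, with independent marks.

Selecting a pool item removes its own term $\tau_d$ and flags nothing. With probability $d/N$, it also raises each of the other $U-1$ unflagged terms by $\max\{1,\tau_d\}/d$. If a frontier exists, then $U=N+1$. Otherwise $U=N=d$.

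Selecting the frontier flags the initial run of marked items in the order of the $N-d$ non-clock pool items. The expected length of this run is
$$\sum_{l=1}^{N-d}q^l\le\frac q{1-q}=\frac1{\tau_0}. \tag{8}$$

The marginal utilities are therefore as follows.

| Item | Marginal utility for $\tau_0G+\tau_dU$ |
|---|---|
| Pool, a frontier exists, $d\ge1$ | $(1-\tau_d)^+$ |
| Pool, a frontier exists, $d=0$ | $-\tau_0$ |
| Pool, no frontier | $(1-\tau_d)^+-\max\{1,\tau_d\}/d$ |
| Frontier | $-\tau_d+(\tau_0-\tau_d)\sum_{l=1}^{N-d}q^l$ |
| Flagged | $-\tau_0$ |

As the partial realization grows, $d$ and $N-d$ do not increase, and $\tau_d$ does not decrease. Hence each entry is nonincreasing.

An item that stays unselected can move from the first row to any other row, or from the second row to the fourth or fifth. No other move is possible. By (8), the frontier entry is at most $1-\tau_d$, and it equals $-\tau_0$ when $d=0$. Thus none of these moves raises the marginal utility. $\Box$

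**Lemma 8.** *We have $\tau_0\ge h/3$. For $0\le d\le h$ and $c\ge0$,*
$$\tau_d+c\le\frac{h+1}{d+1}\Big(\mathrm e^{c-1}+\frac1h\Big).$$

*Proof:* Put $Z_d=(h+1)/(d+1)$, and let $d^*$ be the largest $d$ with $\tau_d\ge1$. For $d\ge d^*$ we have $\tau_d=\sum_{l=d+1}^h1/l$, so
$$\ln Z_d\le\tau_d\le\ln Z_d+Z_d/h.$$
Since $\ln Z_d+c\le Z_d\,\mathrm e^{c-1}$, the stated inequality holds in this range. For $d\le d^*$, the product $(d+1)\tau_d$ is constant. Hence $(\tau_d+c)/Z_d\le(\tau_{d^*}+c)/Z_{d^*}$, and the inequality holds there too.

Finally, $\ln Z_{d^*+1}\le\tau_{d^*+1}<1$. As $h$ is large, $\tau_0\ge d^*+1>(h+1)/\mathrm e-1\ge h/3$. $\Box$

**Lemma 9.** $\mathrm{OPT}\ge1+\rho-O(\varepsilon^2)$.

*Proof:* The number of prizes is binomial, with mean
$$|B|\,\mathrm e^{-\ell/W}\ge\frac n2\,\mathrm e^{-1-\Lambda/2}\ge2k.$$
By Chebyshev's inequality, there are at least $k$ prizes with probability at least $1-2/k$.

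Follow the chain of $B$ to its end. Then select prizes until $k-h^2$ items have been selected in total, or no prize remains. The expected number of selected prizes is at least $(k-2h^2)(1-2/k)$.

If some selected ticket is positive, stop. Since $A$ is untouched, these runs contribute at least $\rho\,\mathbb E[\xi]/k\ge\rho-O(1/h)$ to the expected utility.

With probability at least $1-1/k$, no selected ticket is positive. In that case follow the whole chain of $A$, which flags every marked item. The conditional expected utility is at least
$$\frac{\tau_0q\,(h^2-h-1)}{h^2}=1-O(1/h),$$
by Lemma 8. Adding the two contributions proves the lemma. $\Box$

Now fix an $r$-batch policy $\pi$. In the statements below, $G,U,d,y,\xi$ denote their final values.

**Lemma 10.** *Let $X=\frac U{h^2}\cdot\frac{h+1}{d+1}$. Then $\mathbb E[G]\le r/\tau_0$ and $\mathbb E[X]\le1$.*

*Proof:* Process the items of each batch one at a time. If the batch contains the current frontier, process it last. Only that step can flag items, and by (8) it flags at most $1/\tau_0$ in expectation. This proves the first bound.

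Initially $X=1$. We show that $U/(d+1)$ is a supermartingale. If a pool item is selected while a frontier exists and $d\ge1$, the expected new value is
$$N\Big(\frac dN\cdot\frac1d+\Big(1-\frac dN\Big)\frac1{d+1}\Big)=\frac{N+1}{d+1}=\frac U{d+1}.$$
If there is no frontier, a pool selection changes $d/(d+1)$ to the smaller value $(d-1)/d$. Every other selection leaves $d$ unchanged and does not increase $U$. $\Box$

**Lemma 11.** *We have*
$$\mathbb E[\xi]\le k\Big(\mathrm e^{-\Lambda/5}+\frac{2r}{h^2}\Big),\qquad\Pr[y>(1-\omega)k]\le\frac{2r}{h^2}+\frac r{\omega^2k}.$$

*Proof:* Each newly named item of the chain of $B$ is uniform among at least $|B|-h^2\ge2k$ items. It has already been selected with probability at most $1/2$. A batch therefore opens at most two messages of this chain in expectation. By Markov's inequality, the last message is opened with probability at most $2r/h^2$. This accounts for the term $2r/h^2$ in both bounds. From now on, we count only batches that begin before the last message is open.

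At the start of such a batch, call a decoy level *new* if no selected item belongs to it. Call an item of $B$ *fresh* if it is unselected and no selected decoy lists it. Given the history, the levels of the fresh items are independent. Each has the prior law conditioned on being a new level or the prize level.

There are at least $k+W$ new levels. Given that the level of a fresh item is at least a particular new level, it is strictly higher with probability at most $\mathrm e^{-1/W}$. Hence it exceeds the $i$-th lowest new level with probability at most $\mathrm e^{-i/W}$.

In particular, a fresh item is a prize with probability at most $\mathrm e^{-k/W}\le\mathrm e^{-\Lambda/5}$. Every unselected prize is fresh, and its ticket has conditional mean one. This proves the first bound.

For the second bound, the $W$ lowest new levels have total probability at least $1-1/\mathrm e$. Those of probability less than $1/(4W)$ account for at most $1/4$ of it. So new levels of probability at least $1/(4W)$ have total probability at least $1/3$.

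Order the fresh items of a batch arbitrarily. Call one *late* if at least $\lfloor k/(2r)\rfloor\ge k/(4r)$ of them precede it. A late item repeats the decoy level of an earlier item with probability at least
$$\frac13\big(1-\mathrm e^{-k/(16rW)}\big)\ge\frac13\big(1-\mathrm e^{-\Lambda/(80r)}\big)\ge\frac\Lambda{480r}\ge4\omega.$$

Let $y_t$ be the increase of $y$ in batch $t$, set to zero if the batch is not counted. Let $\bar y_t$ be its expectation given the history and the chosen batch. If a run selects $k'\le k$ fresh items, at least $k'-k/2$ of them are late. Thus every run satisfies
$$\sum_t\bar y_t\le k'-4\omega(k'-k/2)\le(1-2\omega)k.$$

Conditionally, $y_t$ is a function of at most $k$ independent levels, and changing one level changes $y_t$ by at most one. By the Efron–Stein inequality, its conditional variance is at most $k$. The martingale sum $\sum_t(y_t-\bar y_t)$ therefore has variance at most $rk$. By Chebyshev's inequality, it exceeds $\omega k$ with probability at most $r/(\omega^2k)$. $\Box$

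*Proof of Theorem 2:* Lemma 7 shows that the instance is adaptive submodular. Since $\rho y/k\le1$, equation (7) and Lemma 8 give
$$f\le\frac{(\tau_0+1)G}{h^2}+X\Big(\mathrm e^{\rho y/k-1}+\frac1h\Big)+\frac{\rho\xi}k.$$
Always $X\le h+1$. Taking expectations and applying Lemmas 10 and 11, we get
$$f_{avg}(\pi)\le\mathrm e^{\rho(1-\omega)-1}+\frac1h+\frac{4r}{h^2}+(h+1)\Big(\frac{2r}{h^2}+\frac r{\omega^2k}\Big)+\rho\,\mathrm e^{-\Lambda/5}.$$
The last term is $O(\varepsilon^{11/10})$, because $n/k\ge\varepsilon^{-3}$. The three middle terms are $O(\varepsilon^2)$, by the hypothesis on $k$. Moreover,
$$\mathrm e^{\rho(1-\omega)}\le1+\rho-\rho\omega+\rho^2=1+\rho-\frac{25}4\varepsilon.$$
For small $\varepsilon_0$, it follows that $\mathrm e\,f_{avg}(\pi)\le1+\rho-6\varepsilon$. Lemma 9 gives $(1-\varepsilon)\mathrm{OPT}\ge1+\rho-2\varepsilon$, which proves the theorem. $\Box$

*Remark:* Take $n=k^2$ and $\varepsilon=k^{-1/10}\ln k$, with $k$ large. Theorem 2 then shows that the exact ratio $1/\mathrm e$ requires $\Omega(k^{1/20})$ batches. Hence the factor $\sqrt k$ in Theorem 1 cannot be replaced by a polylogarithmic one.

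## 6. Conclusion

For non-monotone adaptive submodular maximization under a cardinality constraint, the ratio $\alpha/\mathrm e$ has batch query complexity
$$\Theta\Big(\frac{\ln(n/k)}{\sqrt{1-\alpha}}\Big)$$
in the range of Theorem 2. The upper bound of Theorem 1 holds for all $n$, $k$ and $\alpha$, without monotonicity or policywise submodularity. We have not determined the exact power of $k$ needed at $\alpha=1$, nor the corresponding trade-off under a knapsack constraint.
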